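# How Many Neighbors Must a Node Sample? A Sharp Stability Threshold for Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCCD-ADMM algorithm of Tian et al. saves communication by letting each node read a few randomly sampled neighbors. We determine how few it can read. For uniform sampling, we derive a threshold that depends only on the network. When the penalty parameter is large, it separates convergence from divergence for all nondegenerate smooth, strongly convex objectives. Above it, the nodes agree on the minimizer of a randomly tilted objective, which in general is not the true minimizer. For mean estimation, we obtain the exact rate for every penalty and every choice of sample sizes. On large lattices, one sample per node suffices when the return probability of the simple random walk is below $1/3$. Pólya's value for the cubic lattice is $0.3405$. There, at large penalty, the iterates diverge almost surely although their expectations converge to the optimum. On rings and planar lattices, no unbiased sampling rule, including importance sampling, is stable for all sizes and penalties with a bounded number of samples.

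## I. Introduction

Many estimation and learning tasks require the $N$ nodes of a network to solve

$$\min_{x\in\mathbb R^M}\ \sum_{i=1}^N\phi_i(x),\tag{1}$$

where only node $i$ knows $\phi_i$. The distributed alternating direction method of multipliers (ADMM) [2] solves smooth, strongly convex instances at a linear rate [3], but it uses every link in every iteration.

Tian et al. [1] reduce this cost with SCCD-ADMM. Each node draws some of its neighbors and replaces the sum over all neighbors by an unbiased estimate. The sampling is one-sided: a node that is read makes no matching update. A heuristic search lowers the number of samples, possibly to one, and Theorem 1 of [1] asserts convergence for any such number.

In this paper, we ask whether there is a number of samples below which the method breaks down, and which property of the network determines it. The dual variable integrates the sampling errors. These errors create new disagreement, which in turn creates new errors. We compute the gain of this loop.

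Earlier work covers several related situations. Randomized ADMM is exact when both ends of a link update together [5], or when nodes keep a state for each neighbor [6]. A disturbed dual sum is known to shift the limit of many primal-dual methods [7]. Plain averaging with one-sided reads stays bounded on every network, and its error admits bounds involving only local quantities [8]. With additive noise, the steady-state disagreement depends on lattice dimension and on random-walk quantities [9], [10], but stability is not at stake.

The closest results concern multiplicative noise. Wang and Elia [11] showed that it can destabilize distributed averaging. For linear time-invariant systems, mean-square stability is decided by the spectral radius of a loop gain [12], and our criterion has the same form. That theory does not cover diminishing steps, nonlinear gradients, state-dependent sampling or almost sure divergence, all of which are treated here. Our proofs use perturbed Lyapunov functions [13] and an $L^4$ counting argument in the style of Zygmund [14].

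The contributions are as follows.

- We show that the mean-square convergence to the optimum concluded in the proof of [1, Theorem 1] fails in general, and we identify the actual limit (Theorems 1 and 3).
- We find the exact rate for mean estimation and the sharp threshold for general objectives (Theorems 2–4).
- We bound what any sampling rule can gain (Theorem 5). On large lattices, we show that the threshold for uniform sampling also holds almost surely (Theorem 6).

Section II gives the model, and Section III derives the threshold. Section IV contains the main analysis. Section V evaluates specific networks, and Section VI concludes.

## II. Preliminary

### A. Network Model and Assumptions

The network is an undirected graph with neighbor sets $\mathcal N_i$, degrees $d_i$, degree matrix $D$ and Laplacian $L$. Let $\lambda_2$ be the smallest nonzero eigenvalue of $L$. For each nonzero eigenvalue $\lambda$, let $P_\lambda$ be the projector onto its eigenspace. For $\mu>-\lambda_2$, define

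$$\Pi=\sum_\lambda P_\lambda,\qquad G_\mu=\sum_\lambda\frac{P_\lambda}{\lambda+\mu},\qquad \mathcal P(Q)=\sum_\lambda P_\lambda QP_\lambda .$$

Thus $G_0$ is the pseudoinverse $L^+$, and $\mathcal P(Q)$ commutes with $L$.

Matrices act blockwise on $x=(x_1,\dots,x_N)\in(\mathbb R^M)^N$. We write $\bar x$ for the average block and $Q[x]=\langle x,Qx\rangle$. Positive definiteness of an $N\times N$ matrix always refers to the subspace $\mathbf 1^\perp$.

**Assumption 1.** The graph is connected and not bipartite, and every $d_i\ge2$.

**Assumption 2.** Each $\phi_i$ is $\sigma$-strongly convex and has a $\beta$-Lipschitz gradient.

Let $x^*$ solve (1). Put $\Phi(x)=\sum_i\phi_i(x_i)$ and $\delta=(\beta-\sigma)/2$. *Mean estimation* is the case $\phi_i(x)=\frac\sigma2\|x-a_i\|^2$ with the $a_i$ not all equal. In that case $\delta=0$.

### B. Sampled Distributed ADMM

At iteration $k\ge0$, node $i$ makes $b_i$ draws from a distribution $(w^k_{ij})_{j\in\mathcal N_i}$. Given the past, all draws are independent. The node forms

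$$g_i^k=\frac1{b_i}\sum_{j\text{ drawn}}\frac{x_i^k-x_j^k}{w_{ij}^k}.$$

Starting from $x^0=p^0=0$, the updates of [1] with penalty $c>0$ are

$$p^{k+1}=p^k+cg^k,\qquad x^{k+1}=x^k-\tau_k\big(\nabla\Phi(x^{k+1})+p^{k+1}+cg^k\big).\tag{2}$$

Here $\tau_k=\tau_0/\sqrt{k+1}$, which is $\eta_{k+1}/2$ in the notation of [1]. We put $T_k=\sum_{j<k}\tau_j=2\tau_0\sqrt k+O(1)$. With $g^k=Lx^k$ and a constant step, (2) is P-EXTRA [4].

**Assumption 3.** $2cd_{\max}\tau_0<1$.

A *sampling rule* is any choice of $w^k$ as a function of earlier draws such that $w_{ij}^k>0$ whenever $x_j^k\ne x_i^k$. Examples are uniform sampling and the importance sampling $w^k_{ij}\propto\|x_i^k-x_j^k\|$ of [1, Theorem 3]. The version of the latter that uses stored values also qualifies, as long as its weights are positive. Each iterate takes finitely many values, so all moments are finite.

## III. Threshold Derivation

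### A. Sampling Variance

Let $\mathbb E_k$ denote expectation given the draws before iteration $k$. The error $\xi=g^k-Lx^k$ has conditionally independent, centered blocks, and

$$v_i:=b_i\,\mathbb E_k\|\xi_i\|^2=\sum_{j\in\mathcal N_i}\frac{\|x_i-x_j\|^2}{w_{ij}}-\|(Lx)_i\|^2 .$$

For uniform sampling, $v_i$ equals the quadratic form

$$V_i[x]=d_i\sum_{j\in\mathcal N_i}\|x_i-x_j\|^2-\|(Lx)_i\|^2=\sum_{\{j,l\}\subset\mathcal N_i}\|x_j-x_l\|^2 .$$

By Assumption 1, any two nodes are joined by a walk of even length. Hence $\sum_i\alpha_iV_i$ is positive definite whenever all $\alpha_i>0$.

By Cauchy–Schwarz, every rule satisfies

$$v_i\ge v_i^{\min}(x):=\Big(\sum_{j\in\mathcal N_i}\|x_i-x_j\|\Big)^2-\|(Lx)_i\|^2,$$

with equality for importance sampling. For any vectors $z_j$, we have $(\sum\|z_j\|)^2+\|\sum z_j\|^2\ge2\sum\|z_j\|^2$. Therefore every rule satisfies

$$\sum_iv_i\ge(4L-2L^2)[x].\tag{3}$$

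We call a rule *sub-uniform* if $v_i\le V_i[x]$ always holds. Uniform and importance sampling are both sub-uniform.

### B. Critical Number of Communication Nodes

With $e_i$ the $i$-th unit vector, define the gain matrix

$$R_{ij}(\mu)=\sum_\lambda\frac{V_j[P_\lambda e_i]}{2\lambda(\lambda+\mu)},$$

and let $\varrho(\mu)$ be the spectral radius of $(R_{ij}(\mu)/b_i)_{i,j}$.

If $j\in\mathcal N_i$, then $\Pi e_i$ is not constant on $\mathcal N_j$, so $R_{ij}>0$. The matrix is thus irreducible and has a positive Perron vector $\alpha$. Its positive entries strictly decrease to zero as $\mu$ grows, and some entry blows up as $\mu\downarrow-\lambda_2$. Hence $\varrho$ decreases continuously from $\infty$ to $0$, and there is a unique $\mu_b$ with

$$\varrho(\mu_b)=1 .$$

The threshold will be $\varrho(0)=1$. To express it node by node, use $\sum_jV_j/d_j=2L-LD^{-1}L$. With $J=\mathcal P(D^{-1})$, set

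$$b_i^*(\mu):=d_i\sum_j\frac{R_{ij}(\mu)}{d_j}=d_i\big[(I-\tfrac12LJ)G_\mu\big]_{ii}.$$

The Collatz–Wielandt bounds for the vector $(1/d_j)_j$ place $\varrho(\mu)$ between the smallest and the largest of the ratios $b_i^*(\mu)/b_i$. The *critical number* of node $i$ is

$$b_i^*=b_i^*(0)=d_i\big(L^+_{ii}-\tfrac12J_{ii}\big).\tag{4}$$

So $\varrho(0)<1$ if all $b_i>b_i^*$, and $\varrho(0)>1$ if all $b_i<b_i^*$. On a regular graph, with $X_t$ the simple random walk started at $i$,

$$b_i^*=\sum_{t\ge0}\Big(\Pr[X_t=i]-\frac1N\Big)-\frac{N-1}{2N}.$$

### C. Energy Balance

Decompose the state by

$$u=\Pi x,\qquad p+\nabla\Phi(\mathbf 1\bar x)=q+\mathbf 1m\ \ (q=\Pi q),\qquad h=\nabla\Phi(x)-\nabla\Phi(\mathbf 1\bar x).$$

Then $\|h\|\le\beta\|u\|$. We measure disagreement by

$$\mathcal D_k=\|u^k\|^2/\tau_k+\|q^k\|^2 .$$

The iteration *diverges in mean square* if $\mathbb E\mathcal D_k\ge e^{\Omega(\sqrt k)}$. It *diverges almost surely* if $\mathcal D_k\ge e^{\Omega(\sqrt k)}$ with probability one.

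In either case $x^k$ is unbounded in the same sense. Indeed, the identity $2p^{k+1}-p^k=(x^k-x^{k+1})/\tau_k-\nabla\Phi(x^{k+1})$ gives $\sqrt{\mathcal D_k}=O(\sqrt k)(1+\max_{j\le k}\|x^j\|)$, and likewise for $L^2$ norms.

From now on, unprimed symbols refer to iteration $k$, primes refer to $k+1$, and $\Delta$ denotes the increment. Put

$$r^2=\tau\mathcal D+\tau\|m\|^2+\|\xi\|^2 .$$

**Lemma 1.** *Let $W,Q$ be symmetric with $WL=LW$ and $W\mathbf 1=0$, and let $s\in\mathbb R$. Define*

$$K=WL^+,\qquad C=\sum_{\lambda\ne\lambda'}\frac{2P_\lambda QP_{\lambda'}}{\lambda-\lambda'},$$

$$E=\frac{W[u]}\tau+\frac{K[q]}c+\Big\langle u,\big(W+\tfrac scK+C\big)q\Big\rangle .$$

*For every rule and all $\tau\le1$,*

$$\begin{aligned}\mathbb E_k\Delta E={}&-s\tau E-2\langle Wu,\,cLu+h-su\rangle+c\sum_iK_{ii}\frac{v_i}{b_i}\\&+c\,(\mathcal P(Q)-Q)[u]+Y_1+Y_2+O(\sqrt\tau)\,\mathbb E_kr^2,\end{aligned}\tag{5}$$

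$$\mathbb E_k\Delta\|m\|^2\le-2\sigma\tau\|m\|^2+\frac{c^2}{N^2}\sum_i\frac{v_i}{b_i}+O(\sqrt\tau)\,\mathbb E_kr^2,\tag{6}$$

*where*

$$Y_1=\Big(\frac1{\tau'}-\frac1\tau\Big)\mathbb E_kW[u'],\qquad |Y_2|\le\frac{2\delta\sqrt N}c\,\tau\|Kq\|\,\|m\| .$$

*The constants in (5) and (6) depend neither on the rule nor on $\tau_0$. For fixed $\tau_0$, the term $Y_1$ can be absorbed into the remainder, and $\Delta E=2\langle Kq,\xi\rangle+O(r^2)$ on every sample path. For mean estimation, all statements about $E$ hold with $m$ deleted from $r$.*

*Proof.* Monotonicity of $\nabla\Phi$ and (2) give $\|\Delta x\|\le\tau\|\nabla\Phi(x)+p+2cg\|=O(\sqrt\tau r)$. Hence

$$\begin{aligned}\Delta x&=-\tau(q+\mathbf 1m+h+2cLu+2c\xi)+O(\tau^{3/2}r),\\ \Delta q&=c(Lu+\Pi\xi)+y,\end{aligned}\tag{7}$$

where $y=\Pi\big(\nabla\Phi(\mathbf 1\bar x')-\nabla\Phi(\mathbf 1\bar x)\big)$. Each map $\nabla\phi_i-\frac{\sigma+\beta}2\mathrm{id}$ is $\delta$-Lipschitz, and $\Pi\mathbf 1=0$. Therefore $\|y\|\le\delta\sqrt N\,\tau\|m\|+O(\tau r)$.

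Up to errors $O(\sqrt\tau r^2)$, equation (7) gives, for any fixed matrix $X$,

$$\begin{aligned}\tfrac1\tau\Delta W[u]&=-2\langle Wu,\,q+h+2cLu+2c\xi\rangle+\tau W[q],\\ \tfrac1c\Delta K[q]&=2\langle Wu,q\rangle+2\langle Kq,\xi\rangle+\tfrac2c\langle Kq,y\rangle+cK[Lu+\xi],\\ \Delta\langle u,Xq\rangle&=-\tau X[q]+c\langle u,X(Lu+\Pi\xi)\rangle .\end{aligned}\tag{8}$$

Take $X=W+\frac scK+C$ and add the three lines. Since $C$ is antisymmetric, $C[q]=0$ and

$$\langle u,CLu\rangle=\tfrac12(CL-LC)[u]=(\mathcal P(Q)-Q)[u].$$

Independence gives $\mathbb E_kK[Lu+\xi]=(WL)[u]+\sum_iK_{ii}v_i/b_i$. Also, $\tau E=W[u]+\frac\tau cK[q]+O(\sqrt\tau r^2)$. These identities yield (5), with $Y_1$ accounting for the change of step.

For fixed $\tau_0$ we have $1/\tau'-1/\tau=O(\tau)$. This absorbs $Y_1$, and (8) then gives the pathwise statement.

Next, $\Delta m=c\bar\xi+\frac1N\sum_i\big(\nabla\phi_i(\bar x-\tau m)-\nabla\phi_i(\bar x)\big)+O(\tau r)$. Expanding $\|m+\Delta m\|^2$ and using strong convexity gives (6).

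For mean estimation, $h=\sigma u$ and $y=0$, and

$$q'=q+c\Pi g,\qquad(1+\tau\sigma)u'=u-\tau(q'+c\Pi g).\tag{9}$$

This recursion does not contain $m$, so neither do the error terms in (8). ∎

We will mostly use the *Perron weights at $\mu$*. These are $Q=\sum_j\alpha_jV_j$ and $W=\frac12\mathcal P(Q)G_\mu$, where $\alpha$ is the Perron vector at $\mu$. This $W$ is positive definite, and

$$2W(L+\mu I)=\mathcal P(Q),\qquad K_{ii}=\varrho(\mu)\,\alpha_ib_i .\tag{10}$$

The cross term of $E$ is $O(\sqrt\tau)\mathcal D$. So for positive definite $W$ and small $\tau$, the quantities $E$ and $\mathcal D$ are within constant factors of each other.

## IV. Performance Analysis

We first consider accuracy. Without sampling, the dual sum $S^k=\sum_ip_i^k$ stays zero. With sampling, it is a martingale with increments $c\sum_i\xi_i$.

**Theorem 1.** *For every sampling rule,*

$$\limsup_{k\to\infty}\mathbb E\|x^k-\mathbf 1x^*\|^2\ \ge\ \sup_j\frac{\mathbb E\|S^j\|^2}{N\beta^2}\ \ge\ \frac{c^2}{N\beta^2}\sum_i\frac{v_i^{\min}(x^1)}{b_i}.$$

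*Proof.* Since $g^0=0$, the iterate $x^1$ is deterministic. Taking $j=2$ gives the second inequality.

Summing (2) over the nodes gives

$$N(\bar x^{k+1}-\bar x^k)=-\tau_k\Big(\sum_i\nabla\phi_i(x_i^{k+1})+2S^{k+1}-S^k\Big).$$

For $k\ge j$, we have $\mathbb E\langle S^j,2S^{k+1}-S^k\rangle=\mathbb E\|S^j\|^2$. Also, $\|\sum_i\nabla\phi_i(x_i)\|\le\beta\sqrt N\|x-\mathbf 1x^*\|$.

Suppose the first inequality fails for some $j$. By Cauchy–Schwarz, $\mathbb E\langle S^j,\bar x^{k+1}-\bar x^k\rangle\le-\epsilon\tau_k$ for some $\epsilon>0$ and all large $k$. Since $T_k\to\infty$, this contradicts the boundedness of $x^k$ in $L^2$. ∎

The bound is positive unless, at every node, all nonzero differences $x_i^1-x_j^1$ point in the same direction. It is positive, for example, for scalar mean estimation on a triangle with data $0,1,2$. The proof in [1] uses that the two multipliers of each link sum to zero. That would force $S^k=0$, which one-sided sampling does not preserve.

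We now turn to stability, starting with mean estimation.

**Lemma 2.** *For mean estimation, the following hold.*

*a) Under uniform sampling, $\mathcal D_k>0$ on every sample path.*

*b) Under every rule, $\mathbb Ex_i^k\to x^*$. If $P_\lambda a\ne0$, then $\mathbb E\mathcal D_k\ge e^{-(\sigma+c\lambda+o(1))T_k}$.*

*Proof.* a) If $u'=q'=0$, then (9) gives $u=\tau c\Pi g$. Let $z=\max_{j,l}\|u_j-u_l\|$. Since $\|g_i\|\le d_iz$, we get $z\le2\tau cd_{\max}z$. By Assumption 3, $u=0$, and then $g=0$ and $q=0$. As $q^0=-\sigma\Pi a\neq0$, the claim follows by induction.

b) The pair $(P_\lambda\mathbb Eu,P_\lambda\mathbb Eq)$ obeys (9) with $\xi=0$. It is identically zero if $P_\lambda a=0$. Otherwise it never vanishes, by the argument in a).

Apply (5) to this pair with $W=P_\lambda$, $Q=0$ and $s=\sigma+c\lambda$. The result is $E'=(1-s\tau+O(\tau^{3/2}))E$. Jensen's inequality gives the lower bound, and summing over $\lambda$ gives $\mathbb Eu^k\to0$. Finally, $\mathbb E\bar x^k-x^*$ is divided by $1+\tau_k\sigma$ at each step. ∎

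**Theorem 2.** *For mean estimation with uniform sampling, every $c>0$ and all sample sizes $b_i$,*

$$\mathbb E\mathcal D_k=\exp\big((c\mu_b-\sigma)T_k+O(k^{1/4})\big).$$

*Thus $\mathbb E\mathcal D_k\to0$ if $\varrho(\sigma/c)<1$, and the iteration diverges in mean square if $\varrho(\sigma/c)>1$.*

*Proof.* Use the Perron weights at $\mu_b$, and let $s=\sigma-c\mu_b$. By (10), the second term of (5) is $-c\mathcal P(Q)[u]$ and the third is $cQ[u]$. Together they cancel the fourth. Moreover, $Y_2=0$ and $r^2=O(\tau\mathcal D)$. For large $k$, therefore,

$$\mathbb E_kE'=\big(1+(c\mu_b-\sigma)\tau+O(\tau^{3/2})\big)E.\tag{11}$$

Take expectations and multiply these factors, using Lemma 2a) and $\sum_{j<k}\tau_j^{3/2}=O(k^{1/4})$. ∎

The conclusion of [1] calls for the exact rate as a function of the number of communication nodes. Theorem 2 supplies it for mean estimation. The next two theorems extend the threshold to general objectives.

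**Theorem 3.** *Suppose one of the following holds.*

*a) The rule is sub-uniform, $\varrho(0)<1$, and $c$ exceeds a constant depending only on the graph, the $b_i$, $\sigma$ and $\beta$.*

*b) The rule is sub-uniform, $c>0$ is arbitrary, and with $\gamma=4cd_{\min}/(4cd_{\min}+\beta)$,*

$$b_i>d_i\Big(L_{ii}^+-\frac\gamma2J_{ii}+\frac{(\beta/\sigma-1)^2}{4N\lambda_2}\Big)\quad\text{for all }i.\tag{12}$$

*c) The rule satisfies $w_{ij}^k\ge\zeta/d_i$ for some $\zeta>0$, and (12) holds with $\gamma=0$ and with $\zeta b_i$ in place of $b_i$.*

*Then $S^k$ converges almost surely and in $L^2$ to a centered limit $S^\infty$. Every $x_i^k$ converges almost surely to*

$$x^\infty=\arg\min_x\Big\{\sum_i\phi_i(x)+\langle S^\infty,x\rangle\Big\},$$

*and $\mathbb E\|x_i^k-x^\infty\|^2\le e^{-\Omega(\sqrt k)}$.*

*Proof.* In each case we will find $\alpha_i>0$, $s>0$, $Q$ and a positive definite $W$ such that

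$$\begin{gathered}\sum_i\alpha_iv_i\le Q[u],\qquad 2\langle Wu,cLu+h-su\rangle\ge c\,\mathcal P(Q)[u],\\ K_{ii}+\frac{\delta^2\|K\|}{2Ns\sigma}<\alpha_ib_i\quad\text{for all }i.\end{gathered}\tag{13}$$

Given (13), choose $A>\delta^2N\|K\|/(2cs\sigma)$ with $K_{ii}+cA/N^2\le\alpha_ib_i$ for all $i$. Let $F=E+A\|m\|^2$. For large $k$, this is comparable to $\mathcal D+\|m\|^2$. By (5), (6) and (13),

$$\mathbb E_k\Delta F\le-sW[u]-\tau\Big(\frac scK[q]-\frac{2\delta}c\sqrt{N\|K\|\,K[q]}\;\|m\|+2A\sigma\|m\|^2\Big)+O(\tau^{3/2})F.\tag{14}$$

By the choice of $A$, the bracket is a positive definite form in $(\sqrt{K[q]},\|m\|)$. Hence $\mathbb E_kF'\le(1-\epsilon\tau)F$ for some $\epsilon>0$ and all large $k$, so $\mathbb EF_k=O(e^{-\epsilon T_k})$. This bound is summable. Thus $u^k\to0$ and $m^k\to0$ almost surely.

Since $\mathbb E\|S^{k+1}-S^k\|^2=O(\mathbb E\|u^k\|^2)$, the martingale $S^k$ converges, and $\mathbb E\|S^k-S^\infty\|^2\le e^{-\Omega(\sqrt k)}$. Strong convexity gives

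$$N\sigma\|\bar x^k-x^\infty\|\le\Big\|\sum_i\nabla\phi_i(\bar x^k)+S^\infty\Big\|=\|Nm^k+S^\infty-S^k\|,$$

which proves the conclusion. It remains to verify (13).

*Case a).* Fix $\mu\in(\mu_b,0)$ and use the Perron weights at $\mu$. Let $\chi$ be the condition number of $W$ on $\mathbf 1^\perp$, so that $|\langle Wu,h\rangle|\le\beta\chi W[u]$. The first condition holds because the rule is sub-uniform. By (10), the second holds with $s=c|\mu|-\beta\chi$. The third holds for large $c$, because $\varrho(\mu)<1$ and $s\to\infty$.

*Case b).* Take $\alpha_i=1/d_i$, $Q=\sum_iV_i/d_i$, $W=\Pi-\frac\gamma2LJ$ and $s=\sigma/2$. Since $\mathcal P(Q)=2L-L^2J\succeq0$, we have $(1-\gamma)\Pi\preceq W\preceq\Pi$. Hence $\|K\|\le1/\lambda_2$, and (12) implies the third condition.

Strong monotonicity and cocoercivity give $2\langle u,h\rangle\ge\sigma\|u\|^2+\|h\|^2/\beta$. Using $\|J\|\le1/d_{\min}$, we get

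$$2\langle Wu,h\rangle\ge\sigma\|u\|^2-\frac{\beta\gamma^2}4\|JLu\|^2\ge2sW[u]-c\gamma(1-\gamma)(L^2J)[u].$$

Adding $2c(WL)[u]=c(2L-\gamma L^2J)[u]$ proves the second condition, since $\gamma(2-\gamma)\le1$.

*Case c).* Here $v_i\le(d_i/\zeta)\sum_{j\in\mathcal N_i}\|x_i-x_j\|^2$. Take $\alpha_i=\zeta/d_i$, $Q=2L$, $W=\Pi$ and $s=\sigma/2$. ∎

Case c) covers weights computed from stored values, once they are mixed with the uniform distribution. The following is the converse of case a).

**Theorem 4.** *Suppose that sampling is uniform, $\varrho(0)>1$, and the vectors $\nabla\phi_i(0)$ are not all equal. For every sufficiently large $c$, the iteration diverges in mean square for all sufficiently small $\tau_0$.*

*Proof.* Fix $\mu\in(0,\mu_b)$ and use the Perron weights at $\mu$. With $\chi$ as above, let

$$s=\beta\chi-c\mu,\qquad A=\frac{\delta^2N\|K\|+1}{c|s|\sigma},\qquad F=E-A\|m\|^2 .$$

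For large $c$ we have $s<0$ and $A=O(c^{-2})$. Since $\varrho(\mu)>1$ and $q^0\neq0$, large $c$ also ensures

$$K_{ii}-cA/N^2\ge\alpha_ib_i,\qquad F_0=K[q^0]/c-A\|m^0\|^2>0 .$$

By (10), $2\langle Wu,cLu+h-su\rangle\le c\mathcal P(Q)[u]$. Also, $Y_1\ge0$. Subtracting $A$ times (6) from (5) gives

$$\mathbb E_k\Delta F\ge|s|W[u]+\tau\mathcal B-O(\tau^{3/2})(\mathcal D+\|m\|^2).$$

Here $\mathcal B$ is the bracket in (14) with $|s|$ in place of $s$, and it is again positive definite.

The implied constant does not depend on $\tau_0$. For small $\tau_0$ we therefore have $\mathbb E_k\Delta F\ge\epsilon\tau|F|$ for all $k\ge0$. So $\mathbb EF_k\ge e^{\Omega(\sqrt k)}$. Since $F\le E=O(\mathcal D)$, the claim follows. ∎

Importance sampling lowers the variance, so one might hope that it removes the threshold. The next theorem limits the gain from any rule, even one that knows the entire current state.

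**Theorem 5.** *Consider mean estimation with $P_\lambda a\ne0$ for some eigenvalue $\lambda\in(0,2)$. If*

$$b_i<\big[(2I-L)G_{\sigma/c}\big]_{ii}\quad\text{for all }i,\tag{15}$$

*then the iteration diverges in mean square under every sampling rule. This remains true if node $i$ adaptively chooses between $1$ and $b_i$ draws before each iteration. As $c\to\infty$, the right side of (15) tends to $2L_{ii}^+-1+1/N$.*

*Proof.* Choose $\nu\in(\lambda,2)$, not an eigenvalue of $L$, such that $K=(\nu I-L)G_{\sigma/c}$ still has $K_{ii}>b_i$ for all $i$. Apply Lemma 1 with $Q=0$ and $W=LK$, which may be indefinite.

The third term of (5) is $c\sum_iK_{ii}\mathbb E_k\|\xi_i\|^2$. For some $\epsilon>0$ it is at least $c\sum_iv_i+\epsilon\mathbb E_k\|\xi\|^2$, also when fewer draws are used. We use two values of $s$.

- For $s=0$, the second term of (5) is $-2c(\nu L-L^2)[u]$. By (3), its sum with $c\sum_iv_i$ is at least $2c(2-\nu)L[u]$.
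- For $s=s_1:=\sigma+c\nu$, the second term is $2c\big(L(\nu I-L)^2G_{\sigma/c}\big)[u]$, which is positive definite by itself.

Let $H_s=E-\epsilon_1\langle u,q\rangle$ with $\epsilon_1>0$ small. By (8), the new term adds $\epsilon_1(\tau\|q\|^2-cL[u])$ to the drift. The positive terms now dominate the remainder. So for both values of $s$, some $\epsilon_2>0$ and all large $k$,

$$\mathbb E\Delta H_s\ge-s\tau\,\mathbb EH_s+\epsilon_2\tau\,\mathbb E\mathcal D.\tag{16}$$

By (16) and Lemma 2b), the ratio of $\mathbb EH_{s_1}$ to $\prod_j(1-s_1\tau_j)=e^{-(s_1+o(1))T_k}$ tends to $+\infty$, because $s_1>\sigma+c\lambda$. Here the product starts at a large index. Hence $\mathbb EH_{s_1}>0$ for all large $k$.

Suppose $\mathbb EH_0>0$ at some large $k$. Then (16) and $H_0=O(\mathcal D)$ give growth by a factor $1+\Omega(\tau)$ at every later step.

Otherwise, $\mathbb EH_{s_1}\le O(\sqrt\tau)\mathbb E\mathcal D$ for all large $k$, since $H_{s_1}-H_0=O(\sqrt\tau)\mathcal D$. Then (16) gives the same growth for $\mathbb EH_{s_1}$. In both cases $\mathbb E\mathcal D_k\ge e^{\Omega(\sqrt k)}$. ∎

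**Remark.** If node $i$ samples $b_i<d_i$ distinct neighbors uniformly, the variance changes only by a constant factor. The results on uniform sampling then hold with $b_i$ replaced by $b_i(d_i-1)/(d_i-b_i)$. With a sufficiently small constant step, $Y_1=0$, and the proofs of Theorems 3 and 4 give the same conclusions with $k$ in place of $\sqrt k$.

## V. Impact of Network Topology

In this section all $b_i$ equal $b$. On a vertex-transitive graph of degree $d$, we have $\varrho(\mu)=b^*(\mu)/b$, where

$$b^*(\mu)=\frac1N\sum_{j=2}^N\frac{2d-\lambda_j}{2(\lambda_j+\mu)}\tag{17}$$

and the eigenvalues are counted with multiplicity. Table I follows from the standard spectra and from the lattice limits discussed below.

**Table I. Critical numbers of communication nodes**

| Network | Critical number $b^*$ | Bound for every rule (Theorem 5, $c\to\infty$) |
|---|---|---|
| Complete graph | $\frac{(N-1)(N-2)}{2N^2}$ | vacuous |
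| Ring | $\frac{(N-1)(N-2)}{6N}$ | $\frac{(N-1)(N-5)}{6N}$ |
| 2-dimensional torus | $\sim\frac1\pi\ln N$ | $\sim\frac1{2\pi}\ln N$ |
| 3-dimensional torus | $\to1.016$ | vacuous |
| 4-dimensional torus | $\to0.739$ | vacuous |

### A. Dense Networks and Rings

In a dense Erdős–Rényi graph, all degrees and all nonzero eigenvalues are asymptotically equal with high probability. Then (4) gives $b_i^*\to1/2$, so one sample is enough. This is consistent with the stable behavior reported in [1].

On a ring, the search of [1] always returns one sample. By Table I, a ring of 13 nodes then diverges in mean square under every rule, for generic mean-estimation data and large $c$.

### B. Lattices

Mean-square growth can be caused by rare sample paths. We show that this is not the case on large lattices. Consider the torus $\mathbb Z_\ell^n$ with $\ell$ odd. Here $d=2n$, $N=\ell^n$, and the eigenvalues are $\lambda(\theta)=\sum_{j=1}^n(2-2\cos\theta_j)$ for $\theta\in\frac{2\pi}\ell\mathbb Z_\ell^n$.

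**Theorem 6.** *Consider mean estimation with uniform sampling on this torus, and suppose $\mu:=\mu_b>0$. Almost surely,*

$$\liminf_{k\to\infty}\frac{\ln\mathcal D_k}{T_k}\ge c\mu-\sigma-\frac{12cd(2d+\mu)}{b\mu\sqrt\ell}.$$

*Proof.* Use $E$ from the proof of Theorem 2, with $\alpha_i=1/d$. Then $K=(I-L/(2d))G_\mu$, so $\|K\|\le1/\mu$. Define

$$\psi=\frac{W^{1/2}u}{\sqrt\tau}+\mathrm i\,\frac{K^{1/2}q}{\sqrt c},\qquad f(\psi)=\frac{\big(\sum_j\|(K^{1/2}\psi)_j\|^4\big)^{1/2}}{\|\psi\|^2}.$$

By Lemma 2a), $\psi\ne0$. Moreover, $\|\psi\|^2=(1+O(\sqrt\tau))E$.

*Step 1: the drift of $\ln E$.* By Lemma 1, $\Delta E=2\langle Kq,\xi\rangle+O(\tau)E$. In particular, $\Delta E=O(\sqrt\tau)E$ on every path. We also have

$$\max_j\|(Kq)_j\|^2\le cf(\psi)\|\psi\|^2,$$

$$\mathbb E_k\|\xi\|^2=\frac{2d}b\big((L+\mu I)W\big)[u]\le\frac{2d(2d+\mu)}b\,\tau\|\psi\|^2 .$$

Expand the logarithm to second order, and use (11) and the independence of the $\xi_j$. With $B=4cd(2d+\mu)/b$, this gives

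$$\mathbb E_k\Delta\ln E\ge\tau\big(c\mu-\sigma-Bf(\psi)\big)-O(\tau^{3/2}).\tag{18}$$

*Step 2: $f$ is small on average.* Let $U_t=\exp(\mathrm it\sqrt L)$, and let $\hat\varphi_\theta$ be the orthonormal Fourier coefficients of $K^{1/2}\psi$. Use $\|z\|^4=\|z\otimes z\|^2$ and orthogonality in space and time. The long-time average of $\sum_j\|(K^{1/2}U_t\psi)_j\|^4$ then equals

$$\frac1N\sum_{\Theta,\omega}\Big\|\sum_\theta\hat\varphi_\theta\otimes\hat\varphi_{\Theta-\theta}\Big\|^2,$$

where the inner sum is over those $\theta$ with $\sqrt{\lambda(\theta)}+\sqrt{\lambda(\Theta-\theta)}=\omega>0$. Such $\theta$ satisfy

$$4\omega^2\lambda(\theta)=\big(\omega^2+\lambda(\theta)-\lambda(\Theta-\theta)\big)^2 .$$

Fix $\theta_2,\dots,\theta_n$. As trigonometric polynomials in $\theta_1$, the left side has degree one and the right side has degree zero or two. So there are at most four solutions, and each inner sum has at most $4N/\ell$ terms.

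By Cauchy–Schwarz, the long-time average of $f(U_t\psi)^2$ is at most $4/(\mu^2\ell)$. There are finitely many frequencies, so the time averages converge uniformly in $\psi$. Hence there is $t_0$ with

$$\bar f(\psi):=\frac1{t_0}\int_0^{t_0}f(U_t\psi)\,dt\le\frac3{\mu\sqrt\ell}\quad\text{for all }\psi .$$

*Step 3: replacing $f$ by $\bar f$.* Let $Z(\psi)=\int_0^{t_0}(1-t/t_0)f(U_t\psi)\,dt$. This function is smooth and homogeneous of degree zero on the nonzero vectors orthogonal to $\mathbf 1$. Integration by parts shows that its derivative along $U_t$ is $\bar f-f$. By (9),

$$\Delta\psi=\mathrm i\sqrt{c\tau}\,\sqrt L\,\psi+\mathrm i\sqrt c\,K^{1/2}\xi+O(\tau)\|\psi\|.$$

Taylor's formula therefore gives $\mathbb E_k\Delta\big(\sqrt{\tau/c}\,Z\big)=\tau(\bar f-f)+O(\tau^{3/2})$.

By (18), the process $\ln E-B\sqrt{\tau/c}\,Z$ has conditional drift at least

$$\tau\Big(c\mu-\sigma-\frac{3B}{\mu\sqrt\ell}\Big)-O(\tau^{3/2}).$$

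Its increments are $O(\sqrt\tau)$, and $\sum_{k\ge1}\tau_k/T_k^2<\infty$. By the martingale strong law, its martingale part is $o(T_k)$ almost surely. Summing the drifts proves the claim. ∎

Let $\pi_n$ be the probability that the simple random walk on $\mathbb Z^n$ returns to its starting point. It is classical that

$$\frac1{1-\pi_n}=\frac1{(2\pi)^n}\int_{[-\pi,\pi]^n}\frac{2n}{\lambda(\theta)}\,d\theta ,$$

with $\pi_1=\pi_2=1$, $\pi_3=0.3405\ldots$ and $\pi_4=0.1932\ldots$ [15]. By Jensen's inequality, this integral does not increase with $n$.

**Corollary.** *Fix $n,b,\sigma,\beta$, and let sampling be uniform. For every sufficiently large $c$, the following hold for all sufficiently large odd $\ell$.*

*a) If $\pi_n<\frac{2b-1}{2b+1}$, the conclusion of Theorem 3 holds for every objective satisfying Assumption 2.*

*b) If $\pi_n>\frac{2b-1}{2b+1}$, mean estimation diverges almost surely, although $\mathbb Ex_i^k\to x^*$.*

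*Proof.* The two hypotheses say that $b$ lies above or below $\frac1{1-\pi_n}-\frac12$, respectively.

a) Here $n\ge3$, so $N\lambda_2\ge16\ell^{n-2}\to\infty$. Also, $dL_{ii}^+\to1/(1-\pi_n)$, because it is a Riemann sum to which the frequencies $|\theta|<\epsilon$ contribute $O(\epsilon)$. So the right side of (12) tends to $\frac1{1-\pi_n}-\frac\gamma2$. This is below $b$ for large $c$.

b) For $\mu>0$, (17) converges to a continuous, strictly decreasing function. Its limit is $\frac1{1-\pi_n}-\frac12>b$ at $\mu=0$ and zero at infinity. Hence $\mu_b$ tends to some $\mu_\infty>0$. For $c>\sigma/\mu_\infty$, apply Theorem 6 and Lemma 2b). ∎

Thus one sample suffices in dimension four and above. The cubic lattice needs exactly two, since $1/3<\pi_3<3/5$. In dimensions one and two, no fixed number suffices.

On a long ring the boundary is explicit. There (17) tends to $\frac12(\sqrt{1+4/\mu}-1)$, so $\mu_\infty=1/(b(b+1))$. Mean estimation on a sufficiently long ring reaches consensus if $c<b(b+1)\sigma$, and it diverges almost surely if $c>b(b+1)\sigma$.

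## VI. Conclusion

Distributed ADMM with one-sided sampling has a critical number of communication nodes, determined by the Green function of the network. Above this number, it converges to the minimizer of a randomly tilted objective. Below it, uniform sampling with a large penalty diverges. A procedure that trades communication for computation should therefore keep the sample sizes above the threshold, or limit the penalty.

Two questions remain open. First, for importance sampling the threshold is only bounded, by Theorems 3 and 5. The two bounds differ by less than one half on rings and by a factor of about two on planar lattices. Second, our analysis requires smooth objectives, so it does not cover the $\ell_1$ regularizer allowed in [1].
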